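# Exact Trajectory Sampling for Multiple Stochastic Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many simulator calls are needed to give each of $K$ stochastic policies $n$ independent, exactly on-policy trajectories in an unknown MDP. Rolling the policies out together with coupled actions can waste a factor of order $K$. We give a branching sampler that makes $O((n+\log K)\log K)\cdot\mathcal E$ calls in expectation, where $\mathcal E$ sums, over all histories, the largest probability that a target policy gives to the history. The overhead is independent of the horizon and the size of the MDP, and the bound holds history by history. On every tree-structured MDP, any exact sampler needs $n\mathcal E$ calls. The logarithmic factors are necessary for every $n$, even on instances where a cheap coupling of the trajectories exists. As a by-product, the flow relaxation of group Steiner tree with $K$ groups has integrality gap $O(\log^2K)$ on all trees, matching the known lower bound.

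## 1 INTRODUCTION

On-policy trajectories are the most convenient data for evaluating a policy. They give confidence intervals for the mean return, its quantiles or any score computed later, without reweighting. When there are $K$ target policies, the trajectories of different policies need not be independent. Dann et al. (2023) exploit this with a *coupled trajectory sampler*, in which policies that take the same action in the same state share one sampled transition. They call its cost the *expected disagreement*.

That sampler is designed for deterministic policies, each of which either follows a given history or leaves it. Softmax policies and language-model agents instead follow many histories with unequal probabilities. This paper asks what replaces the expected disagreement for such policies, and whether it can be attained without knowing the dynamics.

The obvious extension is to couple the actions at each step. It can fail badly, because small differences separate the roll-outs long before the trajectory distributions become distinguishable. We give policies with nearly complete overlap for which every such coupling is, up to a constant, as expensive as independent sampling.

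Our sampler first grows a small tree of candidate histories and then assigns histories to policies. In one round, each history is expanded at most $2e$ times as often as under the target policy most likely to visit it. Each policy receives an exact trajectory with probability $1/(2+2\lfloor\log_2K\rfloor)$. The sampler estimates nothing, needs no preprocessing, and only queries states it has already seen.

We prove two lower bounds. The first holds on every instance and shows that the sampler is instance-optimal up to logarithms on tree-structured MDPs. It also shows that, for deterministic policies on these MDPs, the sampler of Dann et al. is exactly optimal. The second shows that our logarithms are unavoidable. It uses an instance on which a cheap coupling exists but cannot be found through simulator calls.

## 2 PRELIMINARIES AND NOTATIONS

We write $[K]=\{1,\dots,K\}$, assume $K\ge2$, and use $\log$ for base two. The MDP has a finite action set $\mathcal A$, rewards in $[0,1]$, an unknown transition kernel $P$, and finite layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$. Every layer after the first has at least two states, possibly unreachable. A *call* to the generative model at $(s,a)$ returns an independent draw from $P(\cdot|s,a)$.

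The target policies $\pi_1,\dots,\pi_K$ are known and may be stochastic. We write $\mathbb P_k$ for the law of the trajectory $(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ under $\pi_k$, and $d_k(s,a)$ for its occupancy measure. For a *history* $v=(s_1,a_1,\dots,s_h,a_h)$ of length $|v|=h$, let

$$p_k(v)=\prod_{t\le h}\pi_k(a_t|s_t),\qquad P(v)=\prod_{t<h}P(s_{t+1}|s_t,a_t),\qquad d_k(v)=P(v)\,p_k(v).$$

Thus $d_k(v)$ is the probability that $\pi_k$ follows $v$, and $p_k(v)$ is its known factor. The empty history has $p_k(\varnothing)=1$.

**Definition 1 (Envelopes).** *The history envelope and the occupancy envelope are*

$$\mathcal E=\sum_{1\le|v|\le H}\max_k d_k(v),\qquad \mathcal C=\sum_{s,a}\max_k d_k(s,a).$$

We have $H\le\mathcal C\le\mathcal E\le KH$. The quantity $\mathcal C$ is the coverability of Xie et al. (2023), summed over layers. In a *tree MDP*, each state is reachable through at most one history, so $\mathcal E=\mathcal C$. This holds whenever the state records the interaction so far, as in a dialogue.

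## 3 PROBLEM SETTING & EXISTING APPROACHES

**Definition 2.** *An exact $n$-sampler makes adaptive calls to the generative model and outputs $n$ trajectories for each policy. For every kernel $P$, it must stop almost surely, and for every $k$ the trajectories of $\pi_k$ must be i.i.d. with law $\mathbb P_k$.*

Dependence across policies is unrestricted. The cost is the expected number of calls. A sampler may be tailored to one kernel, provided it remains exact for the others. Independent roll-outs cost $nKH$.

### 3.1 The Coupled Trajectory Sampler

Building on Pegasus (Ng and Jordan, 2000), Dann et al. (2023) draw one successor per state-action pair and run all deterministic target policies against these draws. The expected disagreement $\mathcal D$ is the expected number of pairs visited, and $n$ repetitions form an exact $n$-sampler of cost $n\mathcal D$. In general $\mathcal C\le\mathcal D\le\mathcal E$, so the three quantities coincide on tree MDPs.

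### 3.2 Stepwise Couplings

A coupling is *stepwise* if it generates the $K$ trajectories layer by layer, and the next action of each policy $k$ has law $\pi_k(\cdot|s)$ given the joint past. Sharing Gumbel noise across language models (Corvelo Benz et al., 2025) is an example. Lemma 10 shows that this whole class can lose a factor of order $K$.

### 3.3 Couplings of Known Distributions

Two processes always admit a coupling that keeps them together as long as possible (Völlering, 2016). For many distributions, the number of distinct outcomes in a coupling is studied by Makur and Singh (2024) and Phan et al. (2026). Wen (2026) uses maximal couplings to share feedback exactly in A/B/n tests. In our problem the trajectory laws are unknown, and every transition inspected is paid for, whether or not it is used. Theorem 9 shows that this makes the problem strictly harder than finding a coupling.

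### 3.4 Off-Policy Estimators

Chen et al. (2025) and Russo and Pacchiano (2025) design data collection for estimating the values of several policies in tabular MDPs. If only means are wanted, such estimators can be cheaper than exact sampling. They do not produce on-policy trajectories, and they must learn occupancies or transitions, at a cost that depends on the size of the MDP.

## 4 EXACT SAMPLING WITH A GENERATIVE MODEL

The sampler works in independent rounds. Like the coupled trajectory sampler, each round keeps a table $F$ with at most one sampled successor per state-action pair. Let $\mathrm{next}(v)$ be the entry for the last pair of $v$, with $\mathrm{next}(\varnothing)=s_1$. Put

$$\bar p(v)=\frac1K\sum_k p_k(v),\qquad p^*(v)=\max_k p_k(v).$$

The *children* of $v$ are the histories $c=(v,\mathrm{next}(v),a)$ with $\bar p(c)>0$. Histories of length $H$ are *leaves*. The *level* of $v$ measures how much the uniform mixture undersamples it:

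$$j(v)=\left\lfloor\log\frac{p^*(v)}{\bar p(v)}\right\rfloor\in\{0,\dots,L\},\qquad L=\lfloor\log K\rfloor .$$

Finally, let $\gamma=1/(L+1)$ and $\theta_i=\gamma\,2^{-i-1}$.

An invocation $\mathrm{Grow}(v,i)$ represents a particle of type $i$ at $v$. Particles follow the uniform mixture. They spawn particles of higher type when the level rises from their own type, and die when the level falls below it. For each policy, a particle reports a leaf, a failure $\bot$, or a blocked failure $\dagger$. Only $\bot$ can be overwritten by a spawned particle.

**Algorithm 1: Exact Multi-Policy Sampler**

1. Empty the table $F$ and compute $Y=\mathrm{Grow}(\varnothing,0)$.
2. For each $k$ such that $Y_k$ is a leaf, give $\pi_k$ the trajectory $(Y_k,\mathrm{next}(Y_k))$.
3. Repeat until every policy has at least $n$ trajectories. Return the first $n$ of each.

**Algorithm 2: $\mathrm{Grow}(v,i)$**

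1. Set $\phi_k=\theta_i\,p_k(v)/\bar p(v)$ for all $k$.
2. If $j(v)<i$, set each $Y_k=\dagger$ with probability $\phi_k$ and $Y_k=\bot$ otherwise, and return $Y$.
3. *Expand* $v$: look up $\mathrm{next}(v)$, making a call if the entry is missing.
4. If $v$ is a leaf, set each $Y_k=v$ with probability $\phi_k\mathbb 1\{j(v)=i\}$ and $Y_k=\bot$ otherwise, and return $Y$.
5. Draw a child $c$ with probability $\bar p(c)/\bar p(v)$ and set $Y=\mathrm{Grow}(c,i)$. If $j(v)>i$, return $Y$.
6. For each child $c$ and each $i'$ with $i<i'\le j(c)$, let
$$g(c,i')=\frac{2^{i'-i}}{1-\gamma}\cdot\frac{\bar p(c)}{\bar p(v)} .$$
Let $g$ be the sum of these numbers. Draw an integer $G\ge0$ with $\Pr(G\ge t)=(g/(1+g))^t$ for $t\ge1$.
7. Repeat $G$ times: draw $(c,i')$ with probability $g(c,i')/g$ and set $Z=\mathrm{Grow}(c,i')$. For each $k$ such that $Y_k=\bot$ and $Z_k$ is a leaf, set $Y_k=Z_k$ with probability $(1-\gamma)/(1-\phi_k)$.
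8. Return $Y$.

All random choices other than table entries are fresh. The algorithm uses $\phi_k$ only when $j(v)\le i$. In that case $\phi_k<\theta_i2^{i+1}=\gamma$, so all probabilities are valid.

Killing a copy when it falls below its birth threshold is the idea of the RESTART method for rare-event simulation (Villén-Altamirano and Villén-Altamirano, 1991), which yields unbiased estimates. We add two ingredients. Our choice of level leaves only $\log K$ thresholds, however long the horizon. The geometric number of copies, together with line 7, turns unbiasedness into exact sampling: the unknown probability of remaining above a threshold cancels from the output law.

### 4.1 Theoretical Analysis

We prove exactness first and then bound the cost. We may imagine that the whole table is drawn before the round. Given $F$, the descendants of $\varnothing$ form a fixed finite tree, and $p_k(v)$ is the sum of $p_k(\ell)$ over the leaves $\ell$ below $v$. Let $\mathrm{low}(v,\ell)$ be the smallest level on the path from $v$ to $\ell$, endpoints included.

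**Lemma 3.** *Fix $F$ and $k$, and let $Y=\mathrm{Grow}(v,i)$. For each leaf $\ell$ below or equal to $v$, put $w(\ell)=\theta_i\,p_k(\ell)/\bar p(v)$. Then*

$$\Pr(Y_k=\ell)=w(\ell)\,\mathbb 1\{\mathrm{low}(v,\ell)=i\},\qquad \Pr(Y_k=\dagger)=\sum_{\ell:\ \mathrm{low}(v,\ell)<i}w(\ell).$$

*Proof.* We use backward induction on $|v|$, for all $i$ at once. Note that $\sum_\ell w(\ell)=\phi_k$. If $j(v)<i$ or $v$ is a leaf, the claim is line 2 or line 4.

Otherwise, let $c_\ell$ be the child of $v$ on the path to $\ell$. By induction, after line 5 the value $Y_k$ equals $\ell$ with probability $w(\ell)\mathbb 1\{\mathrm{low}(c_\ell,\ell)=i\}$. It equals $\dagger$ with probability $\sum_\ell w(\ell)\mathbb 1\{\mathrm{low}(c_\ell,\ell)<i\}$. If $j(v)>i$, this is the claim.

Suppose $j(v)=i$. The probability of $\dagger$ is already correct. It remains to show that lines 6–7 add to each leaf the probability

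$$\nu(\ell)=w(\ell)\,\mathbb 1\{\mathrm{low}(c_\ell,\ell)>i\}.$$

If $g=0$, then $\nu=0$ and we are done. Otherwise, writing $|\nu|$ for the total mass of $\nu$, we have

$$\Pr(Y_k=\bot\text{ after line 5})=1-\phi_k+|\nu|. \tag{1}$$

Imagine that the final coin of line 7 is tossed in every iteration. Say that an iteration *offers* $\ell$ if $Z_k=\ell$ and this coin succeeds, and let $\nu'(\ell)$ be the probability of this event. By induction, only the pair $(c_\ell,i')$ with $i'=\mathrm{low}(c_\ell,\ell)$ can produce $\ell$. Since $i'\le j(c_\ell)$, this pair is available exactly when $i'>i$. In that case

$$g\,\nu'(\ell)=\frac{2^{i'-i}}{1-\gamma}\,\frac{\bar p(c_\ell)}{\bar p(v)}\cdot\frac{\theta_{i'}\,p_k(\ell)}{\bar p(c_\ell)}\cdot\frac{1-\gamma}{1-\phi_k}=\frac{w(\ell)}{1-\phi_k}.$$

Hence $g\nu'=\nu/(1-\phi_k)$. Given $F$, the iterations are i.i.d. and independent of $G$ and of line 5. So the first offer is $\ell$ with probability

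$$\sum_{t\ge1}\Big(\frac g{1+g}\Big)^t(1-|\nu'|)^{t-1}\nu'(\ell)=\frac{g\,\nu'(\ell)}{1+g|\nu'|}=\frac{\nu(\ell)}{1-\phi_k+|\nu|}.$$

Multiplying by (1) gives $\nu(\ell)$. □

**Theorem 4.** *In each round, $\pi_k$ receives the trajectory $\tau$ with probability exactly $\theta_0\,\mathbb P_k(\tau)$, where $\theta_0=1/(2L+2)$. Consequently, Algorithm 1 is an exact $n$-sampler.*

*Proof.* Levels are nonnegative and $j(\varnothing)=0$, so $\mathrm{low}(\varnothing,\ell)=0$ for every leaf. Write $\tau=(\ell,s_{H+1})$. The table agrees with $\tau$ with probability $\prod_{h\le H}P(s_{h+1}|s_h,a_h)$. Given any such table, Lemma 3 shows that $Y_k=\ell$ with probability $\theta_0p_k(\ell)$. This proves the first claim. Each round terminates almost surely, since its depth is bounded and each $G$ is finite. The second claim follows because rounds are i.i.d. □

**Lemma 5.** *In one round, the expected number of expansions of a history $v$ is at most $2e\max_kd_k(v)$.*

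*Proof.* Fix $F$, and let $x_i(v)$ be the expected number of invocations of $\mathrm{Grow}(v,i)$. We show by forward induction that

$$x_i(v)\le\Big(\frac2{1-\gamma}\Big)^i\bar p(v)\qquad\text{for all } i\le j(v).$$

This holds at the root. Let $c$ be a child of $v$, let $i\le j(c)$, and write $j=j(v)$.

If $i\le j$, then $\mathrm{Grow}(c,i)$ is invoked only by line 5 of $\mathrm{Grow}(v,i)$, since particles spawned at $v$ have type above $j$. Thus $x_i(c)=x_i(v)\bar p(c)/\bar p(v)$, and the bound carries over.

If $i>j$, then $\mathrm{Grow}(v,i)$ stops in line 2. So $\mathrm{Grow}(c,i)$ is invoked only by line 7 of $\mathrm{Grow}(v,j)$. Since $\mathbb E[G]=g$,

$$x_i(c)=x_j(v)\,g(c,i)\le 2^i(1-\gamma)^{-(j+1)}\bar p(c),$$

and $j+1\le i$ completes the induction.

Only types $i\le j(v)$ expand $v$. Their expected number is at most

$$(1-\gamma)^{-L}\,2^{j(v)+1}\bar p(v)\le 2e\,p^*(v).$$

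Finally, $F$ agrees with $v$ with probability $P(v)$. □

**Theorem 6.** *In any MDP, Algorithm 1 expands each history $v$ at most*

$$16\,(1+\log K)(n+\log K)\max_kd_k(v)$$

*times in expectation. In particular, its expected number of calls is at most $16(1+\log K)(n+\log K)\,\mathcal E$.*

*Proof.* Let $T_k$ be the round in which $\pi_k$ gets its $n$-th trajectory, and let $T=\max_kT_k$. Each $T_k$ is a sum of $n$ independent geometric variables with success probability $\theta_0$. Define $\lambda$ by $e^{-\lambda}=1-\theta_0/2$, so that $\lambda\ge\theta_0/2$. Then

$$\mathbb E[e^{\lambda T_k}]=\Big(\frac{\theta_0}{e^{-\lambda}-1+\theta_0}\Big)^n=2^n .$$

Jensen's inequality gives $e^{\lambda\mathbb E[T]}\le K2^n$, so $\mathbb E[T]\le4\ln2\,(L+1)(n+\log K)$. Since $T$ is a stopping time for i.i.d. rounds, the result follows from Wald's identity, Lemma 5 and $8e\ln2<16$. □

Hoeffding's inequality and a union bound now give a guarantee for the evaluation problem of Dann et al. (2023).

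**Corollary 7.** *Let $\epsilon\le H$ and $n=\lceil H^2\ln(2K/\delta)/(2\epsilon^2)\rceil$. With probability at least $1-\delta$, all $K$ average returns from Algorithm 1 are within $\epsilon$ of the true returns. The expected number of calls is $O(\mathcal E H^2\log K\log(K/\delta)/\epsilon^2)$.*

This bound has no additional term in $K$ or in the number of states or actions.

### 4.2 Discussion on the History Envelope

We now ask which parts of Theorem 6 can be improved. The proofs are in Appendix A.

**Theorem 8.** *For every MDP and every exact $n$-sampler, the expected number of calls at $(s,a)$ is at least $n\max_kd_k(s,a)$. The total is therefore at least $n\mathcal C$, which equals $n\mathcal E$ on a tree MDP.*

On every tree MDP, Algorithm 1 is thus within $O(\log^2K)$ of the best sampler for that instance. The factor is $O(\log K)$ when $n=\Omega(\log K)$, as in Corollary 7. For deterministic policies on a tree MDP, the cost $n\mathcal D$ of the coupled trajectory sampler meets the lower bound exactly. Stochastic policies admit no such sampler.

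**Theorem 9.** *There is an absolute constant $c_0>0$ such that, for all sufficiently large $K$ and all $n\ge1$, there are a tree MDP, $K$ policies and a number $B\ge\mathcal E$ with the following properties.*

1. *Some coupling of $\mathbb P_1,\dots,\mathbb P_K$ always uses at most $B$ distinct state-action pairs.*
2. *Every exact $n$-sampler makes at least $c_0(n+\log K)(\log K)\,B$ calls in expectation.*

Hence the overhead in Theorem 6 is optimal up to a constant, jointly in $n$ and $K$. In the construction, a random signal restricts each policy to half of the actions. A coupling can pair each signal with its complement. A sampler must work with the signals that the simulator happens to return. The horizon of this instance is about $K^{1/4}$.

Next, choosing trajectories after the tree has been grown is essential.

**Lemma 10.** *For every $K\ge3$ there are $K$ policies on a tree MDP with two actions and $H=O(\log^5K)$ such that $\mathcal E\le5H$, while every stepwise coupling uses at least $KH/4$ distinct state-action pairs in expectation.*

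On this instance, Algorithm 1 with $n=1$ makes $O(H\log^2K)$ calls.

Finally, Dann et al. (2023, Lemma 8) show that their sampler can exceed $\mathcal C$ by a factor of order $\sqrt K/\log K$. For $n=1$ the gap can be of order $K$ for every exact sampler, so $\mathcal E$ cannot be replaced by $\mathcal C$ in Theorem 6. Krishnamurthy et al. (2025) prove a related obstruction for policy learning.

**Lemma 11.** *For every $H\ge2\lceil\log K\rceil$ there are an MDP and $K$ deterministic policies with $\mathcal C\le2H$ on which every exact $1$-sampler makes at least $KH/4$ calls in expectation.*

## 5 BEYOND A UNIT-COST GENERATIVE MODEL

Theorem 6 holds for each history separately. If a call at the end of $v$ costs $\kappa(v)\ge0$, the same algorithm therefore has expected cost at most

$$16(1+\log K)(n+\log K)\sum_v\kappa(v)\max_kd_k(v),$$

without knowing $\kappa$. This covers oracles with state-dependent costs, such as those considered by Dann et al. (2023), and episodes that end early.

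It also has a consequence in network design. In *group Steiner tree* on a rooted tree with nonnegative edge costs, one seeks a cheapest rooted subtree that meets each of $K$ groups of vertices. The flow relaxation minimizes the cost of capacities that support a unit flow from the root to each group. Garg et al. (2000) round it with loss $O(\log N\log K)$, where $N$ is the largest group size. Halperin et al. (2007) prove an integrality gap of $\Omega(\log^2K)$ and show that this is tight on hierarchically well-separated trees. We know of no published matching bound for arbitrary trees.

**Corollary 12.** *On every tree, the flow relaxation can be rounded in expected polynomial time with expected loss at most $16(1+\log K)^2$.*

*Proof.* Attach zero-cost paths so that all flows end at leaves of a common depth. View the tree as a deterministic MDP whose actions are the edges. Let $\pi_k$ choose edges in proportion to the $k$-th flow. Then $\max_kd_k(v)$ is at most the capacity of the last edge of $v$. Run Algorithm 1 with $n=1$. The union of the output paths meets every group, and each of its edges has been expanded. Theorem 6 bounds both its expected cost and the expected number of expansions. □

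Algorithm 1 needs to return to states it has already seen. With episodes alone, exact sharing can be impossible.

**Lemma 13.** *There are $K$ policies on a tree MDP with $H=2$ and $\mathcal E<3$ for which every exact $n$-sampler that only runs episodes from $s_1$ needs at least $nK$ episodes in expectation.*

*Proof.* All policies take the same first action, which leads to $\bar s$ with probability $1/K$ and to $s'$ otherwise. Other first actions lead to states of their own. The policies take $K$ distinct actions at $\bar s$ and a common action at $s'$, so $\mathcal E=3-1/K$. By Theorem 8, the expected number of calls at $\bar s$ is at least $K\cdot n/K=n$. Each episode reaches $\bar s$ with probability at most $1/K$, and Wald's identity gives the claim. □

## 6 CONCLUSION

For stochastic policies, the history envelope takes the place of the expected disagreement. It can be attained in an unknown MDP with overhead $\Theta((n+\log K)\log K)$, and this overhead is optimal. Our instance-optimality statement is limited to tree MDPs. When histories merge, the optimal cost lies between $n\mathcal C$ and the bound of Theorem 6, and we leave its characterization open.

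## A Proofs from Section 4

A *transcript* lists the calls, answers and output of a run. There are countably many finite transcripts.

### A.1 Proof of Theorem 8

We use the standard change of measure for adaptive sampling (Kaufmann et al., 2016). Let $N$ be the number of calls at $(s,a)$. We may assume $\mathbb E[N]<\infty$.

Obtain $P'$ from $P$ by replacing $P(\cdot|s,a)$ with a different distribution of full support. Let $\Delta\in(0,\infty)$ be $\mathrm{KL}(P(\cdot|s,a)\,\|\,P'(\cdot|s,a))$. The log-likelihood ratio of a transcript has one bounded term per call at $(s,a)$. By Wald's identity, the divergence between the transcript laws is $\Delta\,\mathbb E[N]$.

The trajectories of $\pi_k$ are a function of the transcript. By exactness and the chain rule, the divergence between their laws under $P$ and $P'$ is $n\,d_k(s,a)\Delta$. Data processing gives $\mathbb E[N]\ge n\,d_k(s,a)$ for every $k$. □

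### A.2 Two Auxiliary Lemmas

**Lemma 14.** *Almost surely, every transition $(s,a,s')$ in the output of an exact sampler was returned by a call.*

*Proof.* Otherwise some transcript of positive probability outputs $(s,a,s')$ although no call at $(s,a)$ returned $s'$. Replace $P(\cdot|s,a)$ by the uniform distribution on the other states of the next layer. The transcript still has positive probability, but its output is now impossible. This contradicts exactness. □

The next estimate is of the kind used by Halperin et al. (2007); see also Lyons (1992). We include a proof.

**Lemma 15.** *Consider a finite rooted tree with all leaves at depth $m$ and $n_i$ nodes at depth $i$. Open each non-root node independently with probability $1/2$. The probability that no root-to-leaf path is open is at least $\exp\big(-8m^{-2}\sum_{i=1}^m n_i2^{-i}\big)$.*

*Proof.* For a node $u$ of depth less than $m$, let $e^{-f(u)}$ be the probability that no path strictly below $u$ is open all the way to a leaf. Let $\Phi_i$ be the sum of $f$ over depth $i$. Then $\Phi_{m-1}=n_m\ln2$. For $i<m$, independence gives

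$$\Phi_{i-1}=\sum_{u\text{ at depth }i}\psi(f(u)),\qquad\psi(f)=-\ln\frac{1+e^{-f}}2 .$$

For $q\in[0,1]$, the Gibbs variational principle and $\mathrm{KL}\le\chi^2$ give

$$\psi(f)\le qf+\mathrm{KL}\big(\mathrm{Ber}(q)\,\|\,\mathrm{Ber}(1/2)\big)\le qf+(1-2q)^2 .$$

Put $\alpha_i=(1-i/m)^2$ and take $2q=\alpha_i/\alpha_{i-1}$. Then $0\le1-2q\le2/(m-i+1)$, so

$$\alpha_{i-1}\Phi_{i-1}\le\tfrac12\alpha_i\Phi_i+4n_i/m^2\qquad(i<m).$$

Also $\alpha_{m-1}\Phi_{m-1}\le4n_m/m^2$. Iterating yields $\Phi_0\le8m^{-2}\sum_in_i2^{-i}$. □

### A.3 Proof of Theorem 9

We adapt the random group Steiner instance of Halperin et al. (2007). We move its randomness into the transitions, which is what allows a cheap coupling to exist.

**The instance.** Let $m=\lfloor\frac14\log K\rfloor$ and $|\mathcal A|=2K$. Let $M=1$ if $n\le m$, and $M=n$ otherwise. A *signal* is a tuple $\sigma=(\sigma_1,\dots,\sigma_K)$ of $K$-element subsets of $\mathcal A$. States record the entire history.

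The first transition draws a uniform label $z\in[M]$. After layer 2 come $m$ stages, and stage $i$ occupies $2^{m-i}$ layers. The transition into a stage draws a fresh uniform signal $\sigma$. In the first layer of that stage, $\pi_k$ plays uniformly on $\sigma_k$. In all other layers every policy plays a fixed action $a_0$, and all other transitions are deterministic. Put $B=2+m2^m$.

**The coupling.** Give all policies the same label. At each stage, each group of policies with a common history draws a uniform signal $\sigma$ and an independent uniform action $a$. Let $\sigma^{\mathsf c}$ be the componentwise complement of $\sigma$. Policy $k$ receives $(\sigma,a)$ if $a\in\sigma_k$, and $(\sigma^{\mathsf c},a)$ otherwise.

Each signal-action pair allowed for $\pi_k$ arises from exactly two equally likely draws, so the marginals are correct. There are at most $2^i$ groups in stage $i$, so at most $B$ pairs are used. Any coupling uses each pair $(s,a)$ with probability at least $\max_kd_k(s,a)$. Hence $\mathcal E=\mathcal C\le B$.

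**Addresses.** Fix a label $z$. We generate the simulator's answers in advance. An *address* of depth $i$ is a sequence $u=(t_1,a_1,\dots,t_i,a_i)$ of positive integers and actions. Draw independent uniform signals $\sigma(u,t)$ for all addresses $u$ of depth less than $m$ and all $t\ge1$.

The on-policy history of length 2 with label $z$ has the empty address. If a history has address $u$ of depth less than $m$, the $t$-th call at its last pair returns the signal $\sigma(u,t)$. Its extension through the next stage with signal $\sigma$ and action $a$ gets the address $(u,t,a)$, where $t$ is the first index with $\sigma(u,t)=\sigma$. All remaining calls use independent randomness.

Distinct histories have distinct addresses, and an address depends only on signals of the stages already traversed. The answers therefore have the correct joint law.

Call $(u,t,a)$ *open for $k$* if $a\in\sigma_k(u,t)$. Let $R$ be a nonempty tree of addresses with all leaves at depth $m$ and $n_i$ nodes at depth $i$. Put

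$$\|R\|=\sum_{i=1}^m n_i2^{m-i},\qquad w(R)=\frac{8\|R\|}{m^22^m}.$$

Say that $R$ *serves* $k$ if it has a root-to-leaf path that is open for $k$.

Suppose the sampler makes $Q$ calls at states with label $z$. The output trajectories with this label, if any, determine such a tree $R$ and contain at least $\|R\|$ distinct pairs. By Lemma 14, $\|R\|\le Q$ and every index $t$ in $R$ is at most $Q$. Moreover, $R$ serves each policy that has an output trajectory with label $z$.

**Small trees serve few policies.** Let $Q_0=\lfloor m^32^m/16\rfloor$. Let $\mathcal R$ be the family of trees with $\|R\|\le Q_0$ and all indices at most $Q_0$. Each is determined by at most $Q_0$ leaves, so

$$\ln|\mathcal R|\le mQ_0\ln(2KQ_0)=O(K^{1/4}\log^5K).$$

Fix $R\in\mathcal R$ and write $w=w(R)$. Then $4/m^2\le w\le m/2$. The events that $R$ serves $k$ are independent over $k$ and have a common probability $q$.

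For one signal, the indicators that $r$ distinct actions lie in $\sigma_k$ are $r$ draws without replacement from a balanced urn of size $2K$. They are within total variation $r^2/(2K)$ of independent fair bits. The tree has at most $Q_0$ non-root nodes, so Lemma 15 gives

$$1-q\ \ge\ e^{-w}-\frac{Q_0^2}{2K}\ =\ e^{-w}-O(K^{-1/2}\log^6K).$$

Since $e^{-w}\ge2^{-m}\ge K^{-1/4}$ and $e^{-w}\ge1-w$, for large $K$ we have $1-q\ge K^{-1/4}/2$ and $q\le2w$. Thus $R$ serves every policy with probability at most $\exp(-K^{3/4}/2)$. By the Chernoff bound, it serves more than $4wK$ policies with probability at most $\exp(-2wK/3)\le\exp(-K/m^2)$.

Call $z$ *typical* if neither event occurs for any $R\in\mathcal R$. By a union bound, each label is typical with probability at least $3/4$ for large $K$. If a typical label receives $Q$ calls, then:

- **(a)** If every policy has an output trajectory with this label, then $Q>m^32^m/16$.
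- **(b)** The fraction of policies with such a trajectory is at most $32Q/(m^22^m)$.

For $Q>Q_0$, statement (b) holds because the bound exceeds one.

**Counting calls.** If $n\le m$, there is only one label. By (a), the expected number of calls is at least $\frac3{64}m^32^m=\Omega(m^2B)$.

If $n>m$, the $n$ independent trajectories of each policy carry at least $(1-1/e)n$ distinct labels in expectation. The expected number of atypical labels is at most $n/4$. Summing (b) over the typical labels shows that the expected number of calls is at least

$$\Big(1-\frac1e-\frac14\Big)\frac{n\,m^22^m}{32}=\Omega(nmB).$$

In both cases this is $\Omega((n+\log K)(\log K)B)$. □

### A.4 Proofs of Lemmas 10 and 11

Let $b=\lceil\log K\rceil$.

*Proof of Lemma 10.* Take the deterministic binary tree with actions $\pm1$. Give the policies distinct $b$-periodic sign sequences $(\xi_{k,h})_h$, and set

$$\pi_k(a|s_h)=\frac{1+\eta\,a\,\xi_{k,h}}2,\qquad\eta=(H\ln K)^{-1/2}.$$

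Let $a_1,a_2,\dots$ be independent uniform signs and let $r=\ln K\ge1$. The contribution of layer $h$ to $\mathcal E$ is

$$\mathbb E\max_k\prod_{t\le h}(1+\eta a_t\xi_{k,t})\le\Big(\sum_k\mathbb E\,e^{r\eta\sum_{t\le h}a_t\xi_{k,t}}\Big)^{1/r}\le\big(Ke^{r^2\eta^2H/2}\big)^{1/r}=e^{3/2}<5 .$$

In every block of $b$ layers, any two policies have action distributions at total variation distance $\eta$ at least once. Under a stepwise coupling, they therefore agree through layer $h$ with probability at most $(1-\eta)^{\lfloor h/b\rfloor}$.

For $h\ge h_0=b\lceil\ln(2K)/\eta\rceil$, a union bound shows that each policy is alone on its history with probability at least $1/2$. Each such layer then has at least $K/2$ distinct pairs in expectation. Since $h_0=O(\sqrt H\log^{5/2}K)$, we can choose $H=O(\log^5K)$ with $H\ge2h_0$. □

*Proof of Lemma 11.* Use two actions, and make every transition uniform on a layer of $(KH)^2$ states. Let the policies play fixed action sequences whose first $b$ actions form distinct strings. Then $d_k(s,a)\le1/|\mathcal S_h|$ in layer $h$, so $\mathcal C\le2H$.

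With probability at least $1/2$, no answer repeats among the first $KH$ calls. On this event, either the sampler makes more than $KH$ calls, or Lemma 14 implies that each output state after $s_1$ has a unique predecessor pair in the output. In the latter case, trajectories that share a pair share their whole past. The $K$ trajectories then use $K$ distinct pairs in each layer $h\ge b$. Either way there are at least $KH/2$ calls. □
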